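# Optimal drift and minorization for Albert and Chib's algorithm for Bayesian probit regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Hobert (2019) constructed asymptotically stable drift and minorization conditions for Albert and Chib's (1993) algorithm when either the sample size, $n$, or the number of covariates, $p$, is fixed. This article determines when such conditions exist at all. For every data set with a proper posterior, the minorization with the highest regeneration rate is found exactly, and it is shown that flipping the chain improves the logarithm of this rate by at most a universal factor. Optimized over all drift and minorization conditions, Rosenthal's bound on the convergence rate is $1-e^{-t}$, where $1+t$ is within universal factors of $1+\Delta$, and $\Delta$ is the total relative increase in posterior variance due to the latent data being unobserved. Thus, however $n$ and $p$ grow, stable conditions exist if and only if $\Delta$ is bounded. This can fail even when the chain mixes in a single step.

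*Key words and phrases:* Drift condition, Fraction of missing information, Markov chain Monte Carlo, Minorization condition, Prékopa–Leindler inequality, Regeneration.

## 1 Introduction

Drift and minorization (d&m) conditions are the traditional means of bounding the convergence rate of a Markov chain Monte Carlo algorithm. Minorization also underlies regenerative simulation (Mykland, Tierney and Yu, 1995), which Roy and Hobert (2007) applied to probit regression. The resulting bounds often become trivial as the data set grows (Rajaratnam and Sparks, 2015). When they do, it is hard to tell whether the conditions were badly chosen, or whether no good choice exists. We settle this question for Albert and Chib's (1993) chain (hereafter, the A&C chain).

Let $X$ be an $n\times p$ matrix with rows $X_i^T$, and let $Y_i\mid B\sim\text{Bernoulli}(\Phi(X_i^TB))$ independently. The prior density of $B$ is proportional to $\exp\{-(\beta-v)^TQ(\beta-v)/2\}$, where $Q$ is positive definite or zero. The posterior is assumed proper, so that $\Sigma=X^TX+Q$ is non-singular. From the state $\beta$, the chain moves as follows.

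1. Draw independent $Z_i\sim \mathrm N(X_i^T\beta,1)$, truncated to $(0,\infty)$ if $Y_i=1$ and to $(-\infty,0)$ if $Y_i=0$.
2. Draw the new state from $\mathrm N_p(M(Z),\Sigma^{-1})$, where $M(Z)=\Sigma^{-1}(X^TZ+Qv)$.

Let $\rho_*$ denote the geometric convergence rate in total variation. Qin and Hobert (2019) call a sequence of d&m conditions *stable* if its constants do not degenerate as the data set grows. Under regularity assumptions, they obtained stable conditions when $p$ is fixed and when $n$ is fixed. Their two devices were to center the drift function at the posterior mode, and to *flip* the chain, that is, to interchange its two steps. Their minorization numbers decay exponentially in $p$ and in $n$, respectively.

Later bounds for large $n$ and $p$ use coupling, conductance or entropy instead (Qin and Hobert, 2022; Lee and Zhang, 2024; Ascolani and Zanella, 2025). They leave open what d&m could achieve. The closest work on that question is by Qin and Hobert (2021, 2022). They proved that all single-step d&m conditions fail in high dimensions for a Gaussian autoregression and for a Metropolis-adjusted Langevin chain, and suggested that more complex chains would fare no better. Their argument exhibits two points of the small set whose transition laws are nearly singular. As we shall see, that obstruction is not the decisive one for the A&C chain.

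Our first result is an exact formula. Among all minorization conditions for the A&C chain, the highest regeneration rate is
$$
\max_{\beta\in\mathbb R^p}\ \mathbb E\Big[\exp\big\{-\|\Sigma^{1/2}(M(Z)-\beta)\|^2\big\}\,\Big|\,Y\Big].
$$
It is attained by regenerating from $\mathrm N_p(\beta,\Sigma^{-1})$ at a maximizing $\beta$. We then show that the optimal rate for the flipped chain lies between two universal powers of this number. Finally, let
$$
\Delta=\operatorname{tr}\{\Sigma\operatorname{var}(B\mid Y)\}-p .
$$
For both the original and the flipped chain, the smallest bound $\hat\rho_{\rm opt}$ on $\rho_*$ obtainable from Rosenthal's (1995) theorem satisfies
$$
e^{-C(1+\Delta)}\le 1-\hat\rho_{\rm opt}\le 2e^{-c\Delta}.
$$
Throughout, $c$ and $C$ are positive universal constants that may change from line to line. Nothing beyond propriety is assumed about $n$, $p$, $X$, $Y$, $Q$ or $v$.

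These results concern single-step conditions only. The constants are far from optimized, and the near-optimal drift function is defined implicitly.

Section 2 formulates the optimization problems and gives a general construction of drift functions. Section 3 describes the A&C chain. Section 4 treats a fixed data set, and Section 5 treats sequences of data sets. The Appendix contains the standard inequalities (F1)–(F5) that we use, and one longer proof.

## 2 Optimal Drift and Minorization

Let $K$ be the transition function of a Harris ergodic chain with invariant distribution $\Pi$. Write $P(dx,dy)=\Pi(dx)K(x,dy)$ for the stationary law of two consecutive states.

**Theorem 1** (Rosenthal, 1995). *Suppose that $KV\le\lambda V+L$ for a finite function $V\ge0$ and constants $\lambda\in[0,1)$, $L<\infty$. Suppose also that $K(x,\cdot)\ge\varepsilon\nu(\cdot)$ whenever $V(x)<d$, where $\nu$ is a probability measure, $\varepsilon>0$ and $d>2L/(1-\lambda)$. Then, for every $a\in(0,1)$,*
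$$
\rho_*\le\hat\rho:=(1-\varepsilon)^a\vee\Big(\frac{1+2L+\lambda d}{1+d}\Big)^{1-a}\{1+2(\lambda d+L)\}^a .
$$

Let $\hat\rho_{\rm opt}(K)$ be the infimum of $\hat\rho$ over all admissible $(V,\lambda,L,d,\varepsilon,\nu,a)$. A sequence of such conditions is stable if $1-\lambda$ and $\varepsilon$ are bounded away from $0$ and $L$ is bounded.

More generally, a minorization condition has the form $K(x,\cdot)\ge s(x)\nu(\cdot)$ for all $x$, with $s\ge0$ measurable. The associated split chain regenerates once every $1/\Pi s$ iterations on average. Define the *optimal regeneration rate* as
$$
r(K)=\sup\{\Pi s:\ K(x,\cdot)\ge s(x)\nu(\cdot)\text{ for some probability measure }\nu\}.
$$
A minorization with $\Pi s>0$ implies $P\ge(\Pi s)\,\mu\otimes\nu$, where $\mu(dx)=s(x)\Pi(dx)/\Pi s$.

In Theorem 1, $\Pi V\le L/(1-\lambda)$, so the small set $\{V<d\}$ has probability at least $1/2$ (Qin and Hobert, 2022, Lemma 3). Consequently,
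$$
1-\hat\rho\le\varepsilon\le 2r(K),\qquad P\ge\tfrac{\varepsilon}{2}\,\mu\otimes\nu\quad\text{for a probability measure }\mu\le2\Pi. \tag{1}
$$

For bounds in the other direction, we need a drift function whose small set lies inside a prescribed set. It is known that a spectral gap yields drift functions through hitting times (see, e.g., Cattiaux, Guillin and Zitt, 2013). The following variational construction gives the control that we require. Let $\mathcal E(g)=\Pi\{g(g-Kg)\}$.

**Lemma 2.** *Suppose that $K$ is reversible, that each $K(x,\cdot)$ has a $\Pi$-density in $L^2(\Pi)$, and that $\operatorname{var}_\Pi g\le\tau\mathcal E(g)$ on $L^2(\Pi)$ for some $\tau\ge1$. Let $W\in L^2(\Pi)$ be finite and non-negative. Then there is a finite function $V\ge W$ such that, everywhere,*
$$
KV\le(1-\alpha)V+\alpha\ell,\qquad\text{where }\ \alpha=\frac1{2\tau},\quad \ell=\Pi W+\mathcal E(W)+\tau .
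$$

*Proof.* Consider
$$
J(g)=\mathcal E(g)-\alpha\operatorname{var}_\Pi g+\Pi g
$$
on the closed convex set $\{g\in L^2(\Pi):g\ge W\}$. The quadratic part of $J$ is at least $\alpha\operatorname{var}_\Pi g$. Hence $J$ is convex, continuous and coercive on this set, and it has a minimizer $g_0$. Moreover,
$$
\Pi g_0\le J(g_0)\le J(W)\le\Pi W+\mathcal E(W).
$$
The derivative of $J$ at $g_0$ in any non-negative direction is non-negative, so
$$
g_0-Kg_0-\alpha(g_0-\Pi g_0)+\tfrac12\ge0\quad\text{a.e.}
$$
Since $1/2=\alpha\tau$, this gives $Kg_0\le(1-\alpha)g_0+\alpha\ell$ a.e.

Now put $V=W\vee\{(Kg_0-\alpha\ell)/(1-\alpha)\}$, which is finite by Cauchy–Schwarz. Then $V\le g_0$ a.e. Since $K(x,\cdot)\ll\Pi$, we have $KV\le Kg_0\le(1-\alpha)V+\alpha\ell$ at every point. ∎

## 3 Albert and Chib's Markov Chain and the Missing Information

### 3.1 Basics

All expectations are now conditional on $Y$. Let $(B,Z)$ follow the augmented posterior, and put
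$$
\Theta=\Sigma^{1/2}(B-\mathbb EB),\qquad \Gamma=\Sigma^{1/2}(M(Z)-\mathbb EB).
$$
Then $\mathbb E\Gamma=0$, and $\Theta-\Gamma$ is standard normal and independent of $Z$. The augmented posterior is log-concave, so $\Theta$ and $\Gamma$ are log-concave by (F1). Define
$$
S=\operatorname{var}\Gamma=\operatorname{var}\Theta-I,\qquad F=S(I+S)^{-1}.
$$
Thus $\Delta=\operatorname{tr}S$, and $F$ is the matrix form of the Bayesian fraction of missing information (Liu, 1994).

Let $\phi$ be the standard normal density on $\mathbb R^p$. The density of $\Theta$ is
$$
f(x)=\mathbb E\phi(x-\Gamma)=\phi(x)e^{\Psi(x)},\qquad \Psi(x)=\log\mathbb E\exp\{x^T\Gamma-\|\Gamma\|^2/2\}.
$$
The function $\Psi$ is convex, with gradient $m(x)=\mathbb E(\Gamma\mid\Theta=x)$ and Hessian $\operatorname{var}(\Gamma\mid\Theta=x)$. Jensen's inequality and the convexity of the Kullback–Leibler divergence give
$$
-\Delta/2\le\Psi(x)\le\|x\|^2/2,\qquad \mathbb E\Psi(\Theta)=\mathrm{KL}(f\,\|\,\phi)\le\Delta/2. \tag{2}
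$$

Write $H_x$ for the law of $\Gamma$ given $\Theta=x$. Up to an additive constant, $\Gamma=\sum_iZ_ia_i$, where $a_i=\Sigma^{-1/2}X_i$ and $\sum_ia_ia_i^T\le I$. Hence $H_x$ is a 1-Lipschitz image of a product of truncated normal laws, and (F3) applies to $H_x$ and to $H_x\otimes H_x$.

### 3.2 The original and flipped chains

From now on, $K$ is the A&C chain in the coordinates $\Theta$. Its two-step stationary law $P$ has density
$$
P(x,y)=\mathbb E\{\phi(x-\Gamma)\phi(y-\Gamma)\}=(2\pi)^{-p}e^{-\|x-y\|^2/4}\,G\Big(\frac{x+y}2\Big), \tag{3}
$$
where
$$
G(z)=\mathbb Ee^{-\|\Gamma-z\|^2}.
$$

The flipped chain $\tilde K$ moves from $\Gamma$ to $\Theta$ to $\Gamma'$. Let $\tilde\Pi$ be the law of $\Gamma$, and $\tilde P$ that of $(\Gamma,\Gamma')$. Then $\tilde K(\gamma,d\gamma')=e^{R(\gamma,\gamma')}\tilde\Pi(d\gamma')$, where
$$
R(\gamma,\gamma')=\log\int\frac{\phi(x-\gamma)\phi(x-\gamma')}{f(x)}\,dx=\gamma^T\gamma'+\Lambda(\gamma+\gamma'), \tag{4}
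$$
and $\Lambda(u)=\log\int\phi(x-u)e^{-\Psi(x)}dx$. The function $\Lambda$ is concave by (F1).

Qin and Hobert (2019) also use a flipped chain on $Z$. All our results for $\tilde K$ apply to it. Indeed, our impossibility arguments use only inequalities between stationary laws, which can be pushed forward from $Z$ to $\Gamma$. Our constructions lift from $\Gamma$ to $Z$, because the law of $Z$ given $(\Gamma,\Theta)$ does not depend on $\Theta$.

## 4 Results for the Albert and Chib Chain Part I: A Single Data Set

### 4.1 The optimal minorization

**Theorem 3.** *The function $G$ has a maximizer $z_*$, and*
$$
r(K)=G(z_*).
$$
*The optimum is attained by $\nu=\mathrm N_p(z_*,I)$ and $s(x)=G(z_*)\phi(x-z_*)/f(x)$.*

*Proof.* A maximizer exists because $G$ is positive, continuous and vanishes at infinity. The function
$$
\log G(z)+\|z\|^2=\log\mathbb E\exp\{2z^T\Gamma-\|\Gamma\|^2\}
$$
is smooth and convex. Comparing it with its tangent plane at $z_*$, where $\nabla G=0$, gives $G(z)\ge G(z_*)e^{-\|z-z_*\|^2}$. By (3) and the parallelogram law,
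$$
P(x,y)\ge G(z_*)\,\phi(x-z_*)\,\phi(y-z_*).
$$
Dividing by $f(x)$ gives the stated minorization, for which $\Pi s=G(z_*)$.

Conversely, take any minorization with $\Pi s>0$. Then $\nu$ has a density $q$, which we set to zero off its Lebesgue points. Since $P$ is continuous, $f(x)s(x)q(y)\le P(x,y)$ for all $x$ and $y$. Replacing $y$ by $-y$ and using (3),
$$
f(x)s(x)\,q(-y)\le G(z_*)(2\pi)^{-p}e^{-\|x+y\|^2/4}=G(z_*)\,\phi\Big(\frac{x+y}2\Big)^2 .
$$
The Prékopa–Leindler inequality (F1) now yields $\Pi s\le G(z_*)$. ∎

The last step is the argument that Maurey (1991) used for the Gaussian infimum-convolution inequality. The proof uses no special property of the law of $\Gamma$. It therefore applies to every data augmentation algorithm whose second step is normal with a fixed covariance matrix.

**Remark 4.** Centering at the posterior mode $\hat B$ loses at most a factor of two in the exponent. Let $\hat x$ be the mode of $f$, and let $\eta=(2\pi)^{p/2}f(\hat x)$. Since $(2\pi)^{p/2}f(z)=\mathbb Ee^{-\|\Gamma-z\|^2/2}$, Jensen's inequality and the convexity of $\Psi$ give
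$$
\eta^2e^{-\|z-\hat x\|^2}\le(2\pi)^pf(z)^2\le G(z)\le\eta.
$$
So regenerating from $\mathrm N_p(\hat B,\Sigma^{-1})$ achieves the rate $\eta^2\ge r(K)^2$.

If $\Gamma$ were normal, Theorem 3 would give $r(K)=\{\det(I-F)/\det(I+F)\}^{1/2}$. In that case, $-\log r(K)$ is Wyner's common information between consecutive states (see Xu, Liu and Chen, 2016). A determinant formula persists, up to universal factors in the exponent, for every probit posterior.

**Proposition 5.** $\det(I-F)^{3/2}\le r(K)\le\det(I-F)^{c}$.

*Proof.* Note that $I-F=(I+S)^{-1}$ and $\operatorname{tr}F\le\log\det(I+S)$. Averaging $G(z)$ over $z\sim\mathrm N_p(0,S/2)$ and applying Jensen's inequality,
$$
r(K)\ge\det(I+S)^{-1/2}\,\mathbb Ee^{-\Gamma^T(I+S)^{-1}\Gamma}\ge\det(I+S)^{-1/2}e^{-\operatorname{tr}F}.
$$
This proves the lower bound.

Let $s_j$ be the non-zero eigenvalues of $S$. For a set $E$ of their indices, let a subscript $E$ denote orthogonal projection onto the span of the corresponding eigenvectors. Bounding the density of $\Gamma_E$ by (F5), we find a universal $A\ge1$ such that
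$$
\mathbb Ee^{-t\|(\Gamma-z)_E\|^2}\le\prod_{j\in E}\Big(\frac{A}{ts_j}\Big)^{1/2}\qquad\text{for all }z\text{ and all }t>0.
$$
Put $D=8A^2$. Let $E_0=\{j:s_j>D\}$, and let $E_k=\{j:2^{-k}D<s_j\le2^{1-k}D\}$ for $k\ge1$. Hölder's inequality with exponents $t_k=2^{k+1}$ gives
$$
G(z)\le\prod_{k\ge0}\prod_{j\in E_k}\Big(\frac{A}{t_ks_j}\Big)^{1/(2t_k)} .
$$
For $j\in E_0$, the factor is $\{A/(2s_j)\}^{1/4}\le(1+s_j)^{-1/8}$. For $j\in E_k$ with $k\ge1$, we have $A/(t_ks_j)\le e^{-2}$, so the factor is at most
$$
e^{-1/t_k}\le e^{-s_j/(4D)}\le(1+s_j)^{-1/(4D)}.
$$
The upper bound follows with $c=1/(4D)$. ∎

### 4.2 The effect of flipping

**Theorem 6.** *We have $r(K)^2\le r(\tilde K)\le r(K)^c$. More precisely, if $\tilde P\ge e^{-b}\mu\otimes\nu$ for probability measures $\mu$ and $\nu$, then $r(K)\ge e^{-Cb}$.*

For the first inequality, apply Cauchy–Schwarz in (4). For every $z$,
$$
e^{R(\gamma,\gamma')}\ge\Big(\int\sqrt{\phi(x-\gamma)\phi(x-\gamma')}\,dx\Big)^2=e^{-\|\gamma-\gamma'\|^2/4}\ge e^{-\|\gamma-z\|^2/2}e^{-\|\gamma'-z\|^2/2}. \tag{5}
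$$
This is a minorization with rate $(\mathbb Ee^{-\|\Gamma-z\|^2/2})^2\ge G(z)^2$. The rest of the theorem is proven in Appendix B. That part depends on the structure of the probit model, as the next remark shows.

**Remark 7.** Let $\Gamma$ instead be uniform on $\{te_1,\dots,te_p\}$, where the $e_i$ are the coordinate vectors, $t>0$ is fixed, and $p\to\infty$. Theorem 3 and (4) do not require centering. Here $\gamma^T\gamma'\ge0$, and Jensen's inequality gives
$$
\Lambda(\gamma+\gamma')\ge-\log\mathbb Ee^{(\gamma+\gamma')^T\Gamma}\ge-\log(1+2e^{2t^2}/p).
$$
Hence $r(\tilde K)\to1$.

On the other hand, in $G(z)=p^{-1}\sum_ie^{-\|z-te_i\|^2}$, the terms with $z_i\le t/4$ are at most $e^{-t^2/2}$. There are at most $16\|z\|^2/t^2$ other terms, each at most $e^{-(\|z\|-t)^2}$. So $\limsup r(K)\le e^{-t^2/2}$. Outside the probit model, then, flipping can help by an arbitrary amount.

### 4.3 The optimal bound on the convergence rate

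**Theorem 8.** *For each of $K$ and $\tilde K$:*

*(a) Any d&m conditions as in Theorem 1 have $\varepsilon\le2e^{-c\Delta}$.*

*(b) There are d&m conditions with $1-\lambda\ge c/(1+\Delta)$, $L\le1$, $d=3$ and $\varepsilon\ge e^{-C(1+\Delta)}$.*

*Moreover, $e^{-C(1+\Delta)}\le1-\hat\rho_{\rm opt}\le2e^{-c\Delta}$.*

*Proof.* (a) Put $b=\log(2/\varepsilon)$. By (1), Proposition 5 and Theorem 6, we have $\log\det(I+S)\le Cb$ for either chain. Let $E=\{j:s_j>1\}$ and $k=|E|$. Then
$$
k+\sum_{j\notin E}s_j\le Cb. \tag{6}
$$

It remains to bound the large eigenvalues. In stationarity, the difference $x-y$ of consecutive states is a difference of two standard normal vectors, which may be dependent. For $K$ these are $\Theta-\Gamma$ and $\Theta'-\Gamma$. For $\tilde K$ they are $\Theta-\Gamma'$ and $\Theta-\Gamma$. By Cauchy–Schwarz,
$$
\mathbb E\exp\{\|(x-y)_E\|^2/16\}\le2^{k/2}.
$$
By (1) and Jensen's inequality,
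$$
\int\|(x-y)_E\|^2\,\mu(dx)\nu(dy)\le16(b+k). \tag{7}
$$
Under the invariant law, the coordinate along the $j$th eigenvector is log-concave with variance at least $s_j$. The measure $\mu$ is at most twice the invariant law. So, by (F2), this coordinate has density at most $2s_j^{-1/2}$ and variance at least $s_j/48$ under $\mu$. The left side of (7) is therefore at least $\sum_{j\in E}s_j/48$. Together with (6), this gives $\Delta\le Cb$.

(b) We first check the hypotheses of Lemma 2. For bounded $g$, let $h(\gamma)=\mathbb E\{g(\Theta)\mid\Gamma=\gamma\}$. Then $\nabla h=\operatorname{cov}(g(\Theta),\Theta\mid\Gamma)$, so $\|\nabla h\|^2\le\operatorname{var}(g(\Theta)\mid\Gamma)$ by Bessel's inequality. Since $\mathcal E(g)=\mathbb E\operatorname{var}(g(\Theta)\mid\Gamma)$, (F4) yields
$$
\operatorname{var}g(\Theta)=\mathcal E(g)+\operatorname{var}h(\Gamma)\le\tau\mathcal E(g),\qquad\tau=1+C\Delta .
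$$
This extends to $L^2$ by density. It also holds for $\tilde K$, because $K$ and $\tilde K$ are the two products of a conditional expectation operator and its adjoint.

The $\Pi$-density of $K(x,\cdot)$ is at most $\phi(0)/f(x)$, by (3). The $\tilde\Pi$-density of $\tilde K(\gamma,\cdot)$ is a conditional expectation of $\phi(\Theta-\gamma)/f(\Theta)$, which is square integrable by (2). So Lemma 2 applies to both chains.

For $K$, take $W=\Psi+\Delta/2$. By (2), $W\ge0$ and $\Pi W\le\Delta$. By (F3), $\mathcal E(W)\le\mathbb E\|m(\Theta)\|^2\le\Delta$. Jensen's inequality in (3) gives $P(x,y)\ge e^{-\Delta}\phi(x)\phi(y)$, that is,
$$
K(x,\cdot)\ge e^{-\Delta/2-W(x)}\,\nu(\cdot),\qquad\nu=\mathrm N_p(0,I). \tag{8}
$$

For $\tilde K$, take $W(\gamma)=\|\gamma\|^2/2$. Then $\tilde\Pi W\le\Delta$, and (F3) applied to $H_x$ gives $\mathcal E(W)\le\mathbb E\|\Gamma\|^2=\Delta$. Since $\tilde\Pi e^{-W}\ge e^{-\Delta/2}$, (5) with $z=0$ gives the analogue of (8), with $\nu\propto e^{-W}\tilde\Pi$.

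In both cases, Lemma 2 provides $V\ge W$ with $\ell\le2\Delta+\tau\le C(1+\Delta)$. Use $V/\ell$ as the drift function, so that $\lambda=1-\alpha$ and $L=\alpha$, and take $d=3$. On the small set, $W<3\ell$. By (8), we may take $\varepsilon=e^{-\Delta/2-3\ell}$. This proves (b).

With these values and $a=\alpha/20$,
$$
\hat\rho\le(1-\varepsilon)^a\vee(1-\alpha/4)^{1-a}7^a\le e^{-\alpha\varepsilon/20}.
$$
Hence $1-\hat\rho_{\rm opt}\ge\alpha\varepsilon/40\ge e^{-C(1+\Delta)}$. The other bound follows from (a) and (1). ∎

## 5 Results for the Albert and Chib Chain Part II: Sequences of Data Sets

### 5.1 A criterion for stability

Let $\{\mathcal D_j\}$ be any sequence of priors and data sets with proper posteriors. No relation between $n$ and $p$ is imposed. Theorem 8 immediately gives the following.

**Theorem 9.** *The following are equivalent:*

*(i) the A&C chains admit stable d&m conditions;*

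*(ii) the flipped chains admit stable d&m conditions;*

*(iii) $\sup_j\Delta(\mathcal D_j)<\infty$.*

To express (iii) through the design, let $h_i=X_i^T\Sigma^{-1}X_i$ be the leverages. Let $p_{\rm eff}=\sum_ih_i$ be the effective number of parameters. Then $p_{\rm eff}\le n\wedge p$, and $p_{\rm eff}=p$ under a flat prior.

**Proposition 10.** *For every response vector with a proper posterior:*

*(a) $\Delta\le p_{\rm eff}/(1-\rho_*)$.*

*(b) If $Q$ is positive definite, then $\Delta\le\operatorname{tr}(XQ^{-1}X^T)$.*

*(c) If $Qv=0$, then $\Delta\ge\operatorname{tr}F\ge\big(\sum_i\sqrt{h_i}\big)^2/(72n)$.*

*Proof.* By conditional independence of the $Z_i$,
$$
\mathbb E\operatorname{tr}\operatorname{var}(\Gamma\mid\Theta)=\sum_ih_i\,\mathbb E\operatorname{var}(Z_i\mid B)\le p_{\rm eff}. \tag{9}
$$
On centered functions, the common $L^2$ norm of $K$ and $\tilde K$ is at most $\rho_*$ (Roberts and Tweedie, 2001). Applying this to the coordinates of $\Gamma$ shows that the left side of (9) is at least $(1-\rho_*)\Delta$. This proves (a).

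Part (b) follows from $\operatorname{var}B\le Q^{-1}$, which is (F3) applied to $Q^{1/2}B$.

For (c), the best linear predictor of $\Gamma$ from $\Theta$ has error covariance $F$. So $\operatorname{tr}F$ is at least the left side of (9). Let $u_i$ be the negative part of $(2Y_i-1)X_i^TB$. By the usual bound on Mills' ratio, the density of $Z_i$ given $B$ is at most $1+u_i$. Hence, by (F2), Cauchy–Schwarz and Jensen's inequality,
$$
\operatorname{tr}F\ge\mathbb E\sum_i\frac{h_i}{12(1+u_i)^2}\ge\frac{(\sum_i\sqrt{h_i})^2}{12\,\mathbb E\sum_i(1+u_i)^2}.
$$

Let $A=I_n-X\Sigma^{-1}X^T$, so that $0\le A\le I_n$. When $Qv=0$, the density of $Z$ is proportional to $e^{-z^TAz/2}$ on an orthant. Polar coordinates then show that $Z^TAZ\sim\chi^2_n$. Given $Z$, the vector $Z-XB$ is $\mathrm N_n(AZ,I_n-A)$, so $\mathbb E\|Z-XB\|^2\le2n$. Since $u_i\le|Z_i-X_i^TB|$, we obtain $\mathbb E\sum_i(1+u_i)^2\le6n$. ∎

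By (b), stable conditions exist whenever $\operatorname{tr}(XQ^{-1}X^T)$ is bounded, for all responses and prior means. This contains the large-$p$ theorem of Qin and Hobert (2019), removes its rank assumption, and allows $n$ to grow as well.

For a converse, say that the leverages are *$\kappa$-balanced* if $n\sum_ih_i^2\le\kappa\,p_{\rm eff}^2$. This is a mild requirement. For instance, with a flat prior and iid centered normal rows, the $h_i$ follow a beta distribution, and $n\sum_ih_i^2/p^2$ has expectation at most $3$.

**Corollary 11.** *Suppose that $Qv=0$ and that the leverages are $\kappa$-balanced. Then both optimal regeneration rates are at most $e^{-cp_{\rm eff}/\kappa}$. Along a sequence with $\kappa$ fixed, stable d&m conditions exist if and only if $p_{\rm eff}$ is bounded and $\rho_*$ is bounded away from $1$.*

*Proof.* Hölder's inequality gives $(\sum_i\sqrt{h_i})^2\ge p_{\rm eff}^3/\sum_ih_i^2$. So $\operatorname{tr}F\ge p_{\rm eff}/(72\kappa)$ by Proposition 10(c). The first claim follows from Proposition 5 and Theorem 6. The second follows from Theorems 8 and 9 and Proposition 10(a). ∎

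In particular, with a flat prior and balanced leverages, no choice of drift function, center or flip yields stable conditions as $p\to\infty$, however fast $n$ grows.

### 5.2 Instability despite one-step mixing

Suppose that $X$ has full column rank and $\kappa$-balanced leverages, with $\kappa$ fixed. Use the $g$-prior, $Q=X^TX/g$ and $v=0$, with $g\le1$. By Proposition 10,
$$
gp/(144\kappa)\le\Delta\le gp.
$$
So stable conditions exist precisely when $gp$ is bounded. The chain itself is well behaved over a much wider range.

**Proposition 12.** *Suppose that $gp\to\infty$ and $g^2p\to0$. Then there are sets $C_p$ with $\Pi(C_p)\to1$ such that*
$$
\sup_{x\in C_p}\|K(x,\cdot)-\Pi\|_{\rm TV}\to0,
$$
*and yet $\hat\rho_{\rm opt}\ge1-2e^{-cgp/\kappa}\to1$ for both chains.*

*Proof.* The second claim follows from Theorem 8. For the first, let $\psi=g/(1+g)$. Then $0\le\nabla^2\Psi\le\sum_ia_ia_i^T=\psi I$. So $m$ is $\psi$-Lipschitz, and since $\mathbb Em(\Theta)=0$,
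$$
\mathbb E\|m(\Theta)\|^2\le\psi^2(p+\Delta)\to0.
$$
The Hessian bound also shows that the moment generating function of $H_x$ is at most that of $\mathrm N_p(m(x),\psi I)$. Using this twice, with $\Gamma,\Gamma'$ independent draws from $H_x$, the transition density $k$ satisfies
$$
\int\frac{k(x,y)^2}{\phi(y)}\,dy=\mathbb Ee^{\Gamma^T\Gamma'}\le(1-\psi^2)^{-p/2}\exp\Big\{\frac{\|m(x)\|^2}{1-\psi}\Big\}.
$$
Let $C_p=\{x:\|m(x)\|^2\le g\sqrt p\}$, which has probability tending to $1$. The right side tends to $1$ uniformly on $C_p$. Hence $K(x,\cdot)$ approaches $\mathrm N_p(0,I)$ in total variation, uniformly on $C_p$. So does $\Pi=\Pi K$. ∎

Any two transition laws from $C_p$ overlap almost completely, so $C_p$ is pseudo-small in the sense of Roberts and Rosenthal (2001), with constant tending to $1$. No argument based on two nearly singular transition laws can detect the instability here.

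# Appendix

## A Useful Results

**(F1)** (Prékopa–Leindler; see Brascamp and Lieb, 1976.) If $g_1,g_2,h\ge0$ are measurable and $g_1(x)g_2(y)\le h((x+y)/2)^2$ for all $x,y\in\mathbb R^k$, then $\int g_1\int g_2\le(\int h)^2$. Marginals of log-concave functions, and affine images of log-concave laws, are log-concave.

**(F2)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). If a real random variable $\xi$ has density at most $D$, comparison with a uniform law gives $\operatorname{var}\xi\ge1/(12D^2)$, and $\mathbb E|\xi-t|\ge1/(4D)$ for all $t$.

**(F3)** (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000.) Suppose that $H$ has density $e^{-U}$ on a convex set, with $\nabla^2U\ge I$. Then $\operatorname{var}_Hg\le\int\|\nabla g\|^2dH$. Also, $W_2^2(H',H)\le2\,\mathrm{KL}(H'\|H)$ for every law $H'$, where $W_2$ is the quadratic Wasserstein distance. Both inequalities pass to images of $H$ under 1-Lipschitz maps.

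**(F4)** (Kannan, Lovász and Simonovits, 1995; Bobkov, 1999.) If $\xi$ is a log-concave random vector, then $\operatorname{var}g(\xi)\le C\operatorname{tr}(\operatorname{var}\xi)\,\mathbb E\|\nabla g(\xi)\|^2$ for smooth $g$.

**(F5)** (The slicing theorem; Klartag and Lehec, 2025.) A log-concave density on $\mathbb R^k$ with covariance matrix $\Omega$ is bounded by $C^k(\det\Omega)^{-1/2}$.

## B Proof of Theorem 6

Assume that $\tilde P\ge e^{-b}\mu\otimes\nu$. Then $\mu,\nu\le e^b\tilde\Pi$, so both have moments of all orders. By (2), $R$ has at most quadratic growth, so the expectations below are finite.

For random vectors, write $[U,V]=\operatorname{tr}\operatorname{cov}(U,V)$ and $|U|_*=[U,U]^{1/2}$. Let $(U,U')\sim\mu\otimes\nu$. By Theorem 3 and Jensen's inequality,
$$
r(K)\ge G(\mathbb EU)\ge e^{-b}\,\mathbb Ee^{-\|U-\mathbb EU\|^2}\ge e^{-b-|U|_*^2}.
$$
It therefore suffices to show that $|U|_*^2\le Cb$. We do so by comparing the independent coupling of $\mu$ and $\nu$ with a negatively correlated one.

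*Step 1: An inequality for all couplings.* Let $w=d\mu/d\tilde\Pi$ and $w'=d\nu/d\tilde\Pi$. Then $w(\gamma)w'(\gamma')\le e^{b+R(\gamma,\gamma')}$ for almost all pairs. Since $R$ is continuous, averaging over products of small balls shows that this holds whenever $\gamma$ and $\gamma'$ are $\tilde\Pi$-Lebesgue points of $w$ and $w'$. It therefore holds almost surely under any coupling $(U,U'')$ of $\mu$ and $\nu$. Thus
$$
\mathbb E\log w(U)+\mathbb E\log w'(U')\le b+\mathbb ER(U,U'').
$$
The left side is at least $\mathbb ER(U,U')$, because $\mathrm{KL}(\mu\otimes\nu\,\|\,\tilde P)\ge0$. Substituting (4), and using the concavity of $\Lambda$ and $\mathbb EU''=\mathbb EU'$, we get
$$
b\ge-[U,U'']-|\nabla\Lambda(U+U')|_*\,|U''-U'|_* . \tag{10}
$$

*Step 2: Inserting the intermediate state.* Given $(U,U')$, draw $\Xi$ from the density proportional to $\phi(x-U-U')e^{-\Psi(x)}$. This is the stationary conditional law of $\Theta$ given $(\Gamma,\Gamma')=(U,U')$. Differentiating $\Lambda$ gives
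$$
\nabla\Lambda(U+U')=-\mathbb E\{m(\Xi)\mid U,U'\}. \tag{11}
$$

The law of $(U,U',\Xi)$ has density at most $e^b$ with respect to the stationary law of $(\Gamma,\Gamma',\Theta)$. Under the latter, $\Gamma$ and $\Gamma'$ are conditionally independent with law $H_\Theta$. By the chain rule, the conditional law of $(U,U')$ given $\Xi$ has expected divergence at most $b$ from $H_\Xi\otimes H_\Xi$. By (F3), we can construct $V$ and $V'$, conditionally independent with law $H_\Xi$ given $\Xi$, such that
$$
\mathbb E\|U-V\|^2+\mathbb E\|U'-V'\|^2\le\delta^2,\qquad\delta=\sqrt{2b}.
$$

Put $\sigma=|V|_*=|V'|_*$. Since $|U|_*\le\sigma+\delta$, we need only show that $\sigma\le C\delta$, and we may assume that $\delta\le\sigma$. Then $|U|_*,|U'|_*\le2\sigma$. As $[U,U']=0$,
$$
|m(\Xi)|_*^2=[V,V']=[V-U,V']+[U,V'-U']\le3\sigma\delta. \tag{12}
$$

*Step 3: An antithetic coupling.* Fix $x$, and draw the $Z_i$ from their conditional laws given $\Theta=x$. Independently for each $i$, draw $Z_i''$ from the same law restricted to the side of its median that does not contain $Z_i$. Then $Z''$ has the same law as $Z$, and (F2) gives
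$$
\operatorname{cov}(Z_i,Z_i'')=-\big(\mathbb E|Z_i-\operatorname{med}Z_i|\big)^2\le-\tfrac1{16}\operatorname{var}Z_i .
$$
Multiply by $\|a_i\|^2$ and sum over $i$. This yields a coupling of $H_x$ with itself whose cross-covariance has trace at most $-1/16$ times the total variance of $H_x$.

Use this coupling to draw $V''$ given $(\Xi,V)$. By (12),
$$
[V,V'']\le|m(\Xi)|_*^2-\tfrac1{16}\big(\sigma^2-|m(\Xi)|_*^2\big)\le-\tfrac1{16}\sigma^2+4\sigma\delta .
$$
Since $V''$ has the same law as $V'$, we can draw $U''$ so that $(V'',U'')$ has the law of $(V',U')$. Then $(U,U'')$ is a coupling of $\mu$ and $\nu$, and
$$
[U,U'']=[V,V'']+[U-V,V'']+[U,U''-V'']\le-\tfrac1{16}\sigma^2+7\sigma\delta .
$$

*Step 4: Conclusion.* By (11) and (12), $|\nabla\Lambda(U+U')|_*\le\sqrt{3\sigma\delta}$. Also, $|U''-U'|_*\le4\sigma$. Substituting in (10) and using $\delta\le\sigma$,
$$
\tfrac1{16}\sigma^2\le\tfrac12\delta^2+7\sigma\delta+4\sigma\sqrt{3\sigma\delta}\le15\,\sigma^{3/2}\delta^{1/2}.
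$$
Hence $\sigma\le240^2\delta$. ∎
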